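\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\setlist{nosep}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\diag}{diag}

\title{A Converse Contraction Theorem for Irreducible\\ Reaction-Advection-Diffusion Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

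\begin{document}
\maketitle

\begin{abstract}
A contractive time-invariant system has at most one equilibrium. We prove a converse for the Neumann problem $\partial_tu+v\cdot\nabla u=\Gamma\nabla^2u+f(u)-ku+r$. The reaction $f$ is smooth on an open convex set, the eigenvalues of $\Gamma$ have positive real parts, and $\Gamma$ and the Jacobians of $f$ share no nontrivial complex invariant subspace.

First, we define a threshold $\beta^*\le\infty$ through matrix measures. For $k>\beta^*$, the system is contractive in a vector-valued $L^p$ space, for every incompressible flow $v$ and every source $r$. Second, for each $k<\beta^*$, on every sufficiently large dilate of a smooth bounded domain of dimension at least three, some steady flow and some steady source, of unrestricted sign, produce two equilibria. Thus contraction and uniqueness of equilibria for all such data have the same threshold. Finally, for $k>0$, we show that the reaction $X+Y\rightleftharpoons Z$ can have two equilibria in this setting exactly when its three diffusivities are pairwise distinct.
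\end{abstract}

\section{Introduction}

\paragraph*{Problem statement and motivation}
Contraction is a demanding property: one norm must decay along the difference of every two trajectories. Uniqueness of the equilibrium is among its weakest consequences. Cisneros-Velarde, Jafarpour and Bullo~\cite{CJB} derive this consequence on Banach spaces, give contraction tests on Hilbert spaces, and study a reaction-diffusion system in a weighted $L^2$ seminorm. Such tests are sufficient conditions, and they start from a norm that the user must supply. When no norm is found, one does not know whether the system or the search is at fault.

We ask which nonlinear reaction-diffusion systems are contractive, and in which spaces. Contraction estimates in $L^p$ are unaffected when the medium is stirred by an incompressible flow or fed by a source, so a converse has to take these operations into account. We show that, once it does, the static property of having at most one equilibrium already forces the existence of a suitable norm.

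\paragraph*{Literature review}
For diagonal diffusion matrices, Aminzare and Sontag~\cite{AS1} proved that contraction of the reaction in a weighted $\ell^p$ norm passes to the partial differential equation. Quadratic norms and general diffusion matrices are treated by Arcak~\cite{Arcak} and in~\cite{CJB}. The interplay between a norm and a diffusion matrix also underlies the theories of invariant regions~\cite{CCS} and of $L^p$-dissipativity~\cite{CM}. Recent work characterizes the matrix measures that tolerate diagonal damping~\cite{OM} and the vector fields that are nonexpansive in $\ell^1$ or $\ell^\infty$~\cite{KL}. None of these results deduces the existence of a norm from the behavior of solutions.

Two classical converse theorems are closer in spirit. Bessaga~\cite{Bes} showed that a map whose iterates all have a unique fixed point is a contraction for some complete metric, but that metric is unrelated to any given structure. For linear inclusions one obtains a norm~\cite{Bar,MP}, but the hypothesis is stability of all time-varying trajectories. For ordinary differential equations, even Hurwitz Jacobians at every point do not imply global stability~\cite{Cima}. In chemistry, uniqueness of equilibria for all feeds is studied for well-stirred tanks under the name injectivity~\cite{CF}, and shear flows are known to destabilize particular reactions~\cite{Vas}. We know of no earlier theorem that derives contraction of a nonlinear reaction-diffusion system from uniqueness of its equilibria.

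Our proof borrows several ideas. The alternative between an invariant additive function and a self-replicating configuration is Tarski's~\cite{Tar}. Extracting an exponent $p$ from a scaling symmetry is reminiscent of Krivine's theorem~\cite{Kri}. Fast drifts force solutions toward first integrals~\cite{BHN}, networks arise as limits of three-dimensional media~\cite{CS}, and our membrane flux is a matrix form of the Scharfetter--Gummel formula~\cite{SG}.

\paragraph*{Contributions}
First, we prove the converse theorem, Theorem~\ref{th:main}. For irreducible systems in dimension at least three, the best rate certified by a matrix measure compatible with the diffusion is exactly the threshold below which some large, steadily stirred and fed reactor has two equilibria. The reaction need not be monotone or globally Lipschitz, and cross-diffusion is allowed. The norm and the exponent $p$ are both produced by the proof. There is no bound on the speed of the flow and no sign condition on the source.

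Second, under the same hypotheses we obtain a local-to-global principle. If no equilibrium of any steady reactor has a positive real eigenvalue, then any two solutions with the same time-varying flow and source stay at nonincreasing distance. We also give a version of the converse without irreducibility, in which uniqueness is required to survive small linear perturbations.

Finally, we determine when reversible binding can have two equilibria, and we exhibit a reaction for which only $p=1$ works. The family of spaces in the converse therefore cannot be reduced to Hilbert spaces.

\paragraph*{Paper organization}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the results, and Section~\ref{sec:proof} proves the converse. Section~\ref{sec:appl} treats mass-action examples, and Section~\ref{sec:concl} concludes. The flows are constructed in the Appendix.

\section{Preliminaries and notation}\label{sec:prelim}

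\subsection{Notation, definitions and useful results}

We write $|\cdot|$ for an arbitrary norm on $\R^n$ and $|\cdot|_2$ for the Euclidean norm, and likewise for the induced matrix norms. The \emph{matrix measure} is the decreasing limit
\[
\mu(A)=\lim_{h\downarrow0}\frac{|I+hA|-1}{h}.
\]
It is continuous and sublinear, it dominates the real parts of the eigenvalues, and $\mu(A+cI)=\mu(A)+c$. Moreover, $\mu(A)\le\beta$ if and only if $|e^{tA}|\le e^{\beta t}$ for all $t\ge0$. Since $e^{tA}=\lim_j(I-tA/j)^{-j}$, we have $\mu(A)\le0$ whenever $(I-\tau A)^{-1}$ is nonexpansive for all small $\tau>0$. For $w:\Omega\to\R^n$, we write $\|w\|_p$ for the $L^p(\Omega)$ norm of $x\mapsto|w(x)|$.

A set of real $n\times n$ matrices is \emph{irreducible} if its only common invariant subspaces in $\mathbb{C}^n$ are $\{0\}$ and $\mathbb{C}^n$. By Burnside's theorem~\cite{RR}, the real unital algebra generated by such a set is $\R^{n\times n}$.

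We use two standard tools of nonlinear analysis~\cite{Dei}. The Schauder--Tychonoff theorem gives a fixed point for every continuous self-map of a nonempty compact convex subset of a locally convex space. The second tool is the Leray--Schauder degree. Let $C$ be a compact linear operator on a real Banach space, with $I-C$ invertible. The degree of $I-C$ on a ball centered at $0$ is
\[
\ind C=(-1)^d,
\]
where $d$ is the total algebraic multiplicity of the eigenvalues of $C$ in $(1,\infty)$. This \emph{index} remains defined and unchanged under compact perturbations of small norm. It also equals the degree of $I-\Phi$ on small balls for any compact map $\Phi$ with $\Phi(0)=0$ and $D\Phi(0)=C$.

\subsection{Reaction-advection-diffusion systems}

Throughout, $\cU\subseteq\R^n$ is nonempty, open and convex, $f:\cU\to\R^n$ is smooth, and all eigenvalues of $\Gamma\in\R^{n\times n}$ have positive real parts. A \emph{domain} is a bounded connected open set $\Omega\subset\R^m$ with smooth boundary and outer normal $\widehat n$. We consider
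\begin{equation}\label{eq:sys}
\partial_tu+v\cdot\nabla u=\Gamma\nabla^2u+f(u)-ku+r\quad\text{in }\Omega,\qquad \partial_{\widehat n}u=0\quad\text{on }\partial\Omega.
\end{equation}
Here $k\in\R$ is the dilution rate. The \emph{flow} $v(t,x)\in\R^m$ is smooth, divergence-free and tangent to $\partial\Omega$, and it is the same for all species. The \emph{source} $r(t,x)\in\R^n$ is smooth. We call $(v,r)$ \emph{steady data} if neither depends on $t$. Solutions are classical up to the boundary and take values in $\cU$. An \emph{equilibrium} is a time-independent solution $y$. Its \emph{eigenvalues} are the Neumann eigenvalues of
\[
w\mapsto\Gamma\nabla^2w-v\cdot\nabla w+(Df(y)-kI)w .
\]

\begin{definition}[Compatible pairs and the threshold]
Let $L_\Gamma=\left[\begin{smallmatrix}\Gamma&-\Gamma\\-\Gamma&\Gamma\end{smallmatrix}\right]$. A pair $(p,|\cdot|)$ with $p\in[1,\infty]$ is \emph{compatible} if $e^{-tL_\Gamma}$ is nonexpansive for all $t\geq0$ in the norm $(|a|^p+|b|^p)^{1/p}$ on $\R^n\times\R^n$, read as $\max\{|a|,|b|\}$ when $p=\infty$. The \emph{threshold} is
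\[
\beta^*=\inf_{(p,|\cdot|)\text{ compatible}}\ \sup_{y\in\cU}\mu(Df(y))\in\R\cup\{+\infty\}.
\]
\end{definition}

If $\Gamma$ is scalar, every pair is compatible. If $\Gamma$ is diagonal, $p$ is compatible with every diagonally weighted $\ell^p$ norm. The pair with $p=2$ and $|a|^2=a^\top Pa$ is compatible exactly when $P\Gamma+\Gamma^\top P\succeq0$, the inequality used in~\cite{Arcak,CJB}.

We call $(f,\Gamma)$ \emph{irreducible} if $\{Df(y):y\in\cU\}\cup\{\Gamma\}$ is irreducible. When $\Gamma$ is diagonal with distinct entries, this says that the digraph with an arc $j\to i$ whenever $\partial f_i/\partial u_j\not\equiv0$ is strongly connected.

\section{Contraction on Banach spaces and its converse}\label{sec:main}

We begin with sufficiency, which follows familiar lines~\cite{AS1,CCS}.

\begin{lemma}[Differential form of compatibility]\label{lem:diff}
Let $(p,|\cdot|)$ be compatible.
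\begin{enumerate}
\item If $p<\infty$, let $V_\varepsilon$ be a standard mollification of $V=|\cdot|^p$. Its Hessian $H$ satisfies $H\Gamma+\Gamma^\top H\succeq0$ at every point.
\item If $p=\infty$, the gradient $\ell$ of $|\cdot|$ at any point of differentiability satisfies $\Gamma^\top\ell=\gamma\ell$ for some $\gamma>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), the map $e^{-tL_\Gamma}$ does not increase $V(a)+V(b)$, and it commutes with translations by vectors $(z,z)$. Hence it does not increase $V_\varepsilon(a)+V_\varepsilon(b)$. Differentiating at $t=0$ gives $(\nabla V_\varepsilon(a)-\nabla V_\varepsilon(b))^\top\Gamma(a-b)\ge0$. Put $b=a+h\xi$, divide by $h^2$ and let $h\to0$.

For (ii), let $\ell$ be the gradient at $a$, with $|a|=1$. If $|b|\le1$, the first component of $e^{-tL_\Gamma}(a,b)$ stays in the unit ball, so $\ell^\top\Gamma(b-a)\le0$. Every $\xi$ with $\ell^\top\xi<0$ is a positive multiple of such a difference $b-a$. Thus $\ell^\top\xi<0$ implies $\ell^\top\Gamma\xi\le0$, which forces $\Gamma^\top\ell=\gamma\ell$ with $\gamma\ge0$. Since $\Gamma$ is invertible, $\gamma>0$.
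\end{proof}

\begin{theorem}[Contraction in $L^p$]\label{th:suff}
Let $(p,|\cdot|)$ be compatible, and consider any domain and any flow.
\begin{enumerate}
\item Let $w$ be a classical Neumann solution of $\partial_tw+v\cdot\nabla w=\Gamma\nabla^2w+A(t,x)w$, where $A$ is continuous and $\mu(A)\le\beta$. Then $\|w(t)\|_p\le e^{\beta t}\|w(0)\|_p$.
\item If $\mu(Df)\le\beta$ on $\cU$, any two solutions of~\eqref{eq:sys} satisfy
\begin{equation}\label{eq:contr}
\|u(t)-u'(t)\|_p\le e^{(\beta-k)t}\|u(0)-u'(0)\|_p .
\end{equation}
\end{enumerate}
In particular, if $k>\beta^*$, then~\eqref{eq:sys} is contractive for some compatible pair and has at most one equilibrium.
\end{theorem}
\begin{proof}
For (i), replace $w$ by $e^{-\beta t}w$ to reduce to $\beta=0$. Fix a compact time interval and $\eta>0$. By Dini's theorem there is $h\in(0,1]$ with $|I+hA(t,x)|\le1+h\eta$ for all $(t,x)$.

Suppose $p<\infty$. The flow does not contribute to the derivative of $\int V_\varepsilon(w)$. The diffusion contributes $-\sum_\alpha\int\partial_\alpha w^\top H\Gamma\partial_\alpha w\le0$. By convexity,
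\[
\frac{d}{dt}\int V_\varepsilon(w)\le\int\nabla V_\varepsilon(w)^\top Aw\le\frac1h\int\big(V_\varepsilon(w+hAw)-V_\varepsilon(w)\big).
\]
Integrate in time and let $\varepsilon\to0$. By Gr\"onwall's lemma, $\int V(w)$ grows at rate at most $((1+h\eta)^p-1)/h\le(1+\eta)^p-1$. Let $\eta\to0$.

Suppose $p=\infty$. For $\ell$ as in Lemma~\ref{lem:diff}(ii), the function $z=\ell^\top w$ satisfies
\[
\partial_tz+v\cdot\nabla z-\gamma\nabla^2z+h^{-1}z=h^{-1}\ell^\top(I+hA)w\le(h^{-1}+\eta)\|w(t)\|_\infty .
\]
Apply the scalar maximum principle. Since $|a|$ is the supremum of $\ell^\top a$ over these $\ell$, we obtain
\[
e^{t/h}\|w(t)\|_\infty\le\|w(0)\|_\infty+(h^{-1}+\eta)\int_0^te^{s/h}\|w(s)\|_\infty\,ds .
\]
Hence $\|w(t)\|_\infty\le e^{\eta t}\|w(0)\|_\infty$, and again $\eta$ is arbitrary.

For (ii), apply (i) to $w=u-u'$ and $A=\int_0^1Df(u'+sw)\,ds-kI$.
\end{proof}

Our main result says that uniqueness fails at every rate below the threshold.

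\begin{theorem}[Converse contraction theorem]\label{th:main}
Let $(f,\Gamma)$ be irreducible, let $\Omega\subset\R^m$ be a domain with $m\ge3$, and let $k<\beta^*$. Then, for every sufficiently large $R$,
\begin{enumerate}
\item there are steady data on $R\Omega$ for which~\eqref{eq:sys} has two distinct equilibria;
\item there are steady data on $R\Omega$ for which~\eqref{eq:sys} has an equilibrium with a positive real eigenvalue.
\end{enumerate}
\end{theorem}

We prove this in Section~\ref{sec:proof}.

\begin{corollary}[Static characterizations of contraction]\label{cor:equiv}
Let $(f,\Gamma)$ be irreducible, fix a domain $\Omega\subset\R^m$ with $m\geq3$, and let $\beta\in\R$. The following are equivalent.
\begin{enumerate}
\item For all $k>\beta$, all $R>0$ and all steady data on $R\Omega$, there is at most one equilibrium.
\item For the same $k$, $R$ and data, no equilibrium has a positive real eigenvalue.
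\item Some compatible pair satisfies $\mu(Df(y))\le\beta$ for all $y\in\cU$.
\item For some $p$ and $|\cdot|$, estimate~\eqref{eq:contr} holds for all $k$, all domains in all dimensions, and all time-varying flows and sources.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{th:suff} gives (iii)$\Rightarrow$(iv), and (iv)$\Rightarrow$(i) is clear. For (iii)$\Rightarrow$(ii), apply Theorem~\ref{th:suff}(i) to $e^{\lambda t}w$, where $(\lambda,w)$ is a real eigenpair.

By Theorem~\ref{th:main}, each of (i) and (ii) implies $\beta^*\le\beta$. Choose compatible pairs $(p_j,|\cdot|_{(j)})$ for which $\mu(Df)\le\beta+1/j$, normalized by $\max_{|a|_2=1}|a|_{(j)}=1$. Along a subsequence, $p_j\to p\in[1,\infty]$ and the norms converge locally uniformly to a nonzero seminorm $|\cdot|$. The inequality $|e^{tDf(y)}a|\le e^{\beta t}|a|$ and the nonexpansiveness of $e^{-tL_\Gamma}$ hold in the limit. Applying the latter to pairs $(a,-a)$, we see that the kernel of $|\cdot|$ is invariant under $\Gamma$ as well as under every $Df(y)$. It is therefore trivial, and (iii) holds.
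\end{proof}

Irreducibility can be traded for robustness, as we also show in Section~\ref{sec:proof}.

\begin{theorem}[Converse without irreducibility]\label{th:robust}
Let $\Omega\subset\R^m$ be a domain with $m\ge3$. Then $k>\beta^*$ if and only if there is $\varepsilon>0$ with the following property. For all $R>0$, all steady data on $R\Omega$ and all smooth matrix fields $B$ with $\sup|B(x)|_2<\varepsilon$, system~\eqref{eq:sys} with the additional reaction term $B(x)u$ has at most one equilibrium.
\end{theorem}

\begin{remark}[About the converse]\mbox{}
\begin{enumerate}
\item The shape of $\Omega$ is arbitrary. For example, it suffices to test balls in $\R^3$.
\item If $\Gamma$ is scalar, condition (iii) of Corollary~\ref{cor:equiv} is the usual matrix measure condition for $\dot u=f(u)$ in some norm.
\item The flow cannot be omitted. Take $f(u)=Au$ with $A=\left[\begin{smallmatrix}1&-2\\2&1\end{smallmatrix}\right]$, $\Gamma=\diag(1,2)$ and $k=0$. This system is irreducible and $\beta^*\ge1$. However, $\det(A-\xi\Gamma)=2\xi^2-3\xi+5>0$ for all real $\xi$, so equilibria are unique when $v=0$.
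\end{enumerate}
\end{remark}

\section{From the absence of a norm to two equilibria}\label{sec:proof}

The statements to be proved are invariant under linear changes of coordinates in $\R^n$. By Lyapunov's theorem we may therefore assume, here and in the Appendix, that $\Gamma+\Gamma^\top\succeq2\gamma_0I$ with $\gamma_0>0$.

Let $\cA$ be a nonempty set of real matrices. A \emph{certificate} for $\cA$ is a compatible pair with $\mu(A)\le0$ for all $A\in\cA$. We first show that, when there is no certificate, finite arrangements of stirred tanks can amplify perturbations at will. Closing such an amplifier into a loop changes the sign of a determinant. We then transfer this sign change to the differential equation.

\subsection{Cascades}

Consider nonempty finite lists $x=(a_1,\dots,a_l)$ of vectors in $\R^n$. Each entry represents the perturbation carried by a stream of unit flow rate. There are three kinds of \emph{elementary maps}.
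\begin{enumerate}
\item \emph{Mixing} replaces $x$ by the list with entries $\sum_jq_{ij}a_j$. Here $Q=(q_{ij})$ is any real $l'\times l$ matrix whose absolute row and column sums are at most $1$.
\item \emph{Reaction} replaces one entry $a$ by $(I-\tau A)^{-1}a$, where $A\in\cA$, $\tau>0$ and $\tau|A|_2<1$.
\item \emph{Exchange} replaces two entries $(a,b)$ by $(I+gL_\Gamma)^{-1}(a,b)$, where $g>0$.
\end{enumerate}
Mixing includes permuting, averaging and deleting entries, changing signs, and appending zeros. Negative coefficients will be removed in Lemma~\ref{lem:net}.

A \emph{cascade} is a finite composition of elementary maps, and we write $x\to x'$ if some cascade maps $x$ to $x'$. Direct sums of cascades are cascades, so this relation respects concatenation. If a cascade $T$ maps lists of length $l$ to lists of length $l$, its \emph{gain} is the matrix $G$ for which $Ga$ is the average of the entries of $T(a,\dots,a)$.

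\begin{lemma}[Certificate or amplifier]\label{lem:amp}
If $\cA\cup\{\Gamma\}$ is irreducible and $\cA$ has no certificate, then the gains are dense in $\R^{n\times n}$.
\end{lemma}
\begin{proof}
\emph{Step 1: invariant sets.} Call a nonempty set $\cK\subseteq\R^n$ \emph{invariant} if elementary maps send lists with entries in $\cK$ to lists with entries in $\cK$. We claim that the only invariant sets are $\{0\}$ and $\R^n$.

By mixing, an invariant set $\cK$ is convex and symmetric. Its closure $\overline\cK$ is invariant too. It is mapped into itself by the matrices $(I-\tau A)^{-1}$ and, by exchange applied to $(a,-a)$, by the matrices $(I+2g\Gamma)^{-1}$. Hence the span of $\overline\cK$ and the largest subspace contained in $\overline\cK$ are invariant under $\cA$ and $\Gamma$. If $\cK$ is neither $\{0\}$ nor $\R^n$, the former is $\R^n$ and the latter is $\{0\}$. Then $\overline\cK$ is the unit ball of a norm, and its invariance gives a certificate with $p=\infty$. This proves the claim.

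\emph{Step 2: additive Lyapunov functions.} Let $\cC$ be the convex cone of functions $V:\R^n\to[0,\infty)$ such that no elementary map increases $\sum_iV(a_i)$. We claim that $\cC=\{0\}$.

By mixing, each $V\in\cC$ is even, vanishes at $0$, and satisfies
\[
2V\big(\tfrac{a+b}2\big)\le V(a)+V(b),\qquad V(\theta a+(1-\theta)b)\le V(a)+V(b)\quad(0\le\theta\le1).
\]
Thus $V$ is midpoint convex and bounded on segments, hence convex and continuous. Its zero set is invariant. By Step~1, a nonzero $V\in\cC$ is therefore positive away from $0$.

Suppose $\cC\neq\{0\}$, and let $\cC_1$ be the nonempty convex set of those $V\in\cC$ whose integral over the Euclidean unit ball is $1$. The set $\{a:\sup_{V\in\cC_1}V(a)<\infty\}$ is invariant. It contains the open unit ball, by Jensen's inequality, so it equals $\R^n$. A pointwise bounded family of convex functions is locally equi-Lipschitz~\cite[Theorem~10.6]{Roc}. Since $\cC_1$ is closed under locally uniform limits, it is compact in that topology.

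For $\theta>0$, let $S_\theta V$ be the multiple of $V(\theta\,\cdot)$ that lies in $\cC_1$. The maps $S_\theta:\cC_1\to\cC_1$ are continuous and satisfy $S_\theta\circ S_\theta=S_{\theta^2}$. Put $\theta_j=2^{2^{-j}}$. By the Schauder--Tychonoff theorem, the fixed point sets of the maps $S_{\theta_j}$ form a decreasing sequence of nonempty compact sets. Let $V$ lie in their intersection, and define $p$ by $V(2a)=2^pV(a)$.

Then $V(\theta a)=\theta^pV(a)$ for all $\theta$ in the group generated by the $\theta_j$, and by continuity for all $\theta>0$. Convexity gives $p\ge1$. The function $V^{1/p}$ is even, homogeneous of degree one and positive away from $0$, with convex sublevel sets. It is thus a norm. Since $V\in\cC$, the pair $(p,V^{1/p})$ is a certificate, a contradiction.

\emph{Step 3: a self-replicating list.} Fix $e\ne0$, and let $e^{(l)}$ be the list of $l$ copies of $e$. The set $\{a:e^{(l)}\to(a)\text{ for some }l\}$ is invariant and contains $e$, so it is $\R^n$. Hence every list can be reached from some $e^{(l)}$.

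In the real vector space with basis $\{\delta_a:a\in\R^n\}$, associate with a list $x$ the vector $[x]=\sum_i\delta_{a_i}$. Let $\mathcal P$ be the convex cone generated by the differences $[x]-[x']$ with $x\to x'$. For each $a$, this cone contains $\delta_a$, and it contains $l\delta_e-\delta_a$ for some $l$.

Suppose $-\delta_e\notin\mathcal P$. Then $\pi(z)=\inf\{t\in\R:t\delta_e-z\in\mathcal P\}$ is finite and sublinear, and $\pi(\delta_e)=1$. The Hahn--Banach theorem gives a linear functional $\Lambda\le\pi$ with $\Lambda(\delta_e)=1$. For $z\in\mathcal P$ we have $\Lambda(-z)\le\pi(-z)\le0$. Hence $a\mapsto\Lambda(\delta_a)$ is a nonzero element of $\cC$, contrary to Step~2.

Therefore $-\delta_e=\sum_jc_j([x_j]-[x_j'])$ for finitely many relations $x_j\to x_j'$ and numbers $c_j\ge0$. This is a finite linear system for the $c_j$ with integer coefficients, so it has a nonnegative rational solution. Clearing denominators and concatenating, we find a list $x$ and an integer $d\ge1$ such that
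\[
x\to(x,e^{(d)}).
\]
By iteration, $x$ reaches every $e^{(j)}$, and so it reaches every list. Choose $l$ with $e^{(l)}\to x$. Then $e^{(l)}\to(te)^{(l)}$ for every $t\in\R$. The corresponding gain satisfies $Ge=te$, so the set of gains is unbounded.

\emph{Step 4: density.} Let $\mathcal G$ be the closure of the set of gains. A direct sum of copies of a cascade has the same gain as the cascade. Hence any two gains $G_1,G_2$ come from cascades on lists of the same length. Their direct sum has gain $(G_1+G_2)/2$. Their composition, with all entries replaced by their average in between, has gain $G_1G_2$. Changing all signs gives $-G_1$. Thus $\mathcal G$ is convex, symmetric and closed under products.

The set $\mathcal G$ contains $I$ and $(I-\tau A)^{-1}$. It also contains $(I+2g\Gamma)^{-1}$, the gain of an exchange preceded and followed by a sign change in its second entry. The span of $\mathcal G$ is therefore a unital algebra containing $\cA$ and $\Gamma$, and equals $\R^{n\times n}$ by Burnside's theorem.

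Since $\mathcal G$ is closed, convex, symmetric and unbounded, the largest subspace contained in it is nonzero. This subspace is preserved by left and right multiplication by $\mathcal G$, so it is a two-sided ideal of the simple algebra $\R^{n\times n}$. Hence $\mathcal G=\R^{n\times n}$.
\end{proof}

\subsection{Networks}

A \emph{network} consists of $N$ tanks with volumes $\tau_i\ge0$, matrices $A_i\in\cA$ and conductances $g_{ij}=g_{ji}\ge0$. For $Q\in\R^{N\times N}$, define the matrix $M[Q]$ acting on $(\R^n)^N$ by
\begin{equation}\label{eq:net}
(M[Q]w)_i=w_i-\sum_jq_{ij}w_j+\sum_jg_{ij}\Gamma(w_i-w_j)-\tau_iA_iw_i .
\end{equation}
A doubly stochastic $Q$ describes a circulation in which $q_{ij}$ is the flow rate from tank $j$ to tank $i$.

\begin{lemma}[Two circulations]\label{lem:net}
Assume the hypotheses of Lemma~\ref{lem:amp}, and let $A_0\in\cA$ be invertible. There are a network with positive rational volumes and doubly stochastic matrices $Q^0,Q^1$ such that $\det M[Q^0]\,\det M[Q^1]<0$.
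\end{lemma}
\begin{proof}
Choose a cascade whose gain satisfies $\det(I-G)<0$. Precede and follow it by the mixing that replaces all entries by their average. The resulting cascade $T$ satisfies $\det(I-T)=\det(I-G)<0$. Inserting identities where needed, write
\[
T=C_s^{-1}Q_s\cdots C_1^{-1}Q_1,\qquad s\ge2,\quad C_1=I,
\]
where each $Q_j$ is a mixing and each $C_j^{-1}$ is a reaction, an exchange or the identity.

Introduce one tank for each entry of each list $w^{(j)}$ on which a factor $C_j$ acts, and put $w^{(0)}=w^{(s)}$. The map $w\mapsto(C_jw^{(j)}-Q_jw^{(j-1)})_{j=1}^s$ has the form~\eqref{eq:net}, for a block cyclic $Q$ with absolute row and column sums at most $1$. Tanks without a reaction receive $\tau_i=0$ and $A_i=A_0$; let tank $1$ be one of them. Block elimination gives $\det M[Q]=\det M[0]\det(I-T)$, where $\det M[0]=\prod_j\det C_j\ne0$. Hence
\begin{equation}\label{eq:sign}
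\det M[Q]\,\det M[0]<0 .
\end{equation}

Multiply $Q$ by a number slightly below $1$, preserving~\eqref{eq:sign}. The row deficits $b_i=1-\sum_j|q_{ij}|$ and column deficits $b_j'=1-\sum_i|q_{ij}|$ are now positive and have the same sum $b$. The matrix $S$ with entries $s_{ij}=|q_{ij}|+b_ib_j'/b$ is positive and doubly stochastic.

We claim that $\det M[S]$ is a nonzero polynomial in the volumes. Set $\tau_i=0$ for $i>1$. The coefficient of $\tau_1^n$ is then $\det(-A_0)\det M'$, where $M'$ is the principal submatrix obtained by deleting tank $1$. This submatrix is invertible, because for $w\neq0$ with $w_1=0$ we have
\[
w^\top M[S]w\ge\tfrac12\sum_{i,j}s_{ij}|w_i-w_j|_2^2>0 .
\]
We can therefore perturb the volumes to positive rational numbers so that $\det M[S]\ne0$ and~\eqref{eq:sign} persists.

Finally, take two copies of this network, with no conductances between the copies, and set
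\[
Q^0=\frac12\begin{bmatrix}S&S\\S&S\end{bmatrix},\qquad Q^1=\frac12\begin{bmatrix}S+Q&S-Q\\S-Q&S+Q\end{bmatrix}.
\]
Both matrices are doubly stochastic. Splitting into vectors $(w,w)$ and $(w,-w)$ shows that the determinants for the doubled network are $\det M[S]\det M[0]$ and $\det M[S]\det M[Q]$. These have opposite signs.
\end{proof}

\subsection{Steady reactors}

Rescaling $R\Omega$ to $\Omega$ replaces $\Gamma$ by $\nu\Gamma$, where $\nu=R^{-2}$. We therefore work on $\Omega$ with small $\nu$. Let $\omega\geq1$, let $A$ be a measurable matrix field with $|A(x)|_2\le\omega-1$, and let $v$ be bounded, compactly supported in $\Omega$, and divergence-free as a distribution. On $H^1(\Omega;\R^n)$ consider the form
\begin{equation}\label{eq:form}
\mathfrak a(w,\psi)=\int_\Omega\Big(\nu\sum_\alpha\partial_\alpha\psi^\top\Gamma\partial_\alpha w+\psi^\top(v\cdot\nabla w)+\psi^\top(\omega I-A)w\Big).
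\end{equation}
The middle term is skew-symmetric, so
\begin{equation}\label{eq:coer}
\mathfrak a(w,w)\ge\gamma_0\nu\|\nabla w\|_{L^2}^2+\|w\|_{L^2}^2 .
\end{equation}
For $h\in L^2$, let $\cR(\nu,v,A)h$ be the unique $w$ with $\mathfrak a(w,\psi)=\int\psi^\top h$ for all $\psi$. The operator $\cR(\nu,v,A)$ is compact on $L^2$.

\begin{proposition}[Realization by steady flows]\label{prop:real}
Let $\Omega\subset\R^m$ be a domain with $m\ge3$, and take $A_0$ and a network as in Lemma~\ref{lem:net}. There are disjoint open sets $\Omega_1,\dots,\Omega_N$, with closures in $\Omega$, that have the following property. Let $A_*$ equal $A_i$ on $\Omega_i$ and $A_0$ elsewhere. Let $A^j$ be smooth matrix fields with $|A^j|_2\le\omega-1$ and $A^j\to A_*$ almost everywhere. Then, for every sufficiently small $\nu$, there are an integer $j$ and smooth, compactly supported steady flows $v^0,v^1$ such that the indices of $\omega\cR(\nu,v^0,A^j)$ and $\omega\cR(\nu,v^1,A^j)$ are defined and opposite.
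\end{proposition}

The construction is given in the Appendix.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $f_k(u)=f(u)-ku$ and $\cA=\{Df_k(y):y\in\cU\}$. Since $k<\beta^*$, the set $\cA$ has no certificate.

We prove (i). Suppose first that every matrix in $\cA$ is singular. The constant rank theorem, applied where the rank of $Df_k$ is maximal, gives $y\ne y'$ with $f_k(y)=f_k(y')$. These are two constant equilibria for $v=0$ and $r=-f_k(y)$.

Otherwise, apply Lemma~\ref{lem:net} and write $A_i=Df_k(y_i)$ for $0\le i\le N$. Mollify the function on $\R^m$ that equals $y_i$ on $\Omega_i$ and $y_0$ elsewhere. The mollifications $y^j$ are constant near $\partial\Omega$ and take values in the convex hull of the $y_i$, a compact subset of $\cU$. Proposition~\ref{prop:real} thus applies to $A^j=Df_k(y^j)$ with a suitable $\omega$. For small $\nu$, take $j,v^0,v^1$ from that proposition, and put
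\[
y=y^j,\qquad v^s=(1-s)v^0+sv^1,\qquad \cR_s=\cR(\nu,v^s,A^j),\qquad 0\le s\le1 .
\]

After multiplication by $\Gamma^{-1}$, the equation defining $\cR_s$ consists of scalar Neumann problems for the Laplacian, coupled only in lower order terms. By elliptic regularity, $\cR_s$ is bounded from $C(\overline\Omega;\R^n)$ to $C^1(\overline\Omega;\R^n)$, and by the resolvent identity it depends continuously on $s$. Its generalized eigenfunctions for nonzero eigenvalues are smooth. Hence $\omega\cR_0$ and $\omega\cR_1$ are compact on $C(\overline\Omega;\R^n)$ and have opposite indices there too.

On a ball of small radius $\delta$ in this space, consider the compact homotopy
\[
\Phi_s(w)=\cR_s\big(\omega w+f_k(y+w)-f_k(y)-Df_k(y)w\big).
\]
We have $\Phi_s(0)=0$ and $D\Phi_s(0)=\omega\cR_s$, so $I-\Phi_0$ and $I-\Phi_1$ have different degrees. By homotopy invariance, $w=\Phi_s(w)$ for some $s$ and some $w$ of norm $\delta$. This $w$ is smooth, satisfies the Neumann condition, and solves
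\[
v^s\cdot\nabla w=\nu\Gamma\nabla^2w+f_k(y+w)-f_k(y).
\]
Thus $y$ and $y+w$ are distinct equilibria for the flow $v^s$ and the source $r=v^s\cdot\nabla y-\nu\Gamma\nabla^2y-f_k(y)$.

To prove (ii), choose $k'\in(k,\beta^*)$ such that $Df_{k'}$ is invertible somewhere, and carry out the construction for $k'$. One of the operators $\omega\cR_0,\omega\cR_1$ has index $-1$, and hence an eigenvalue $\lambda>1$. For the corresponding flow and a suitable source, $y$ is an equilibrium at dilution rate $k$. It has the eigenvalue $\omega(1-1/\lambda)+k'-k>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:robust}]
If $k>\beta^*$, there are a compatible pair and $c,\varepsilon>0$ with $\mu(Df_k(y)+B)\le-c$ whenever $y\in\cU$ and $|B|_2<\varepsilon$. Uniqueness follows from Theorem~\ref{th:suff}(i).

Conversely, assume the uniqueness property, and let $\cA=\{Df_k(y)+B:y\in\cU,\ |B|_2<\varepsilon\}$. This set is open, so it is irreducible and contains an invertible matrix. Suppose it has no certificate. In the preceding proof, write $A_i=Df_k(y_i)+B_i$, mollify the pairs $(y_i,B_i)$ together, and use $A^j=Df_k(y^j)+B^j$. The same homotopy then gives two equilibria for the reaction $f_k(u)+B^j(x)u$, a contradiction. Hence a certificate exists. Taking $B=\varepsilon I/2$ gives $\beta^*\le k-\varepsilon/2$.
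\end{proof}

\section{Application to mass-action systems}\label{sec:appl}

Theorem~\ref{th:main} turns an obstruction to finding a norm into an existence theorem for equilibria. Consider reversible binding, $X+Y\rightleftharpoons Z$:
\begin{equation}\label{eq:bind}
f(u)=(\kappa_+u_1u_2-\kappa_-u_3)\,\sigma,\qquad\sigma=(-1,-1,1)^\top,\qquad\Gamma=\diag(d_1,d_2,d_3),
\end{equation}
on $\cU=(0,\infty)^3$, with $\kappa_\pm,d_i>0$. A closely related model is analyzed by contraction in~\cite{AS2}, under the assumption that two of the diffusivities agree. For~\eqref{eq:bind}, that assumption is exactly what uniqueness requires.

\begin{theorem}[Equilibria of reversible binding]\label{th:bind}
Consider~\eqref{eq:sys} with~\eqref{eq:bind} and any $k>0$.
\begin{enumerate}
\item If two of the $d_i$ coincide, there is at most one equilibrium, for every domain and all steady data.
\item If the $d_i$ are pairwise distinct, then on every sufficiently large dilate of a domain of dimension at least three, some steady data give two positive equilibria. The source may change sign.
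\end{enumerate}
\end{theorem}
\begin{proof}
For (i), let $u,u'$ be equilibria and put $z_i=\sigma_i(u_i-u_i')$. Then
\[
v\cdot\nabla z_i=d_i\nabla^2z_i-kz_i-(\kappa_+u_2z_1+\kappa_+u_1'z_2+\kappa_-z_3).
\]
If $d_i=d_j$, the difference $z_i-z_j$ solves a scalar equation with reaction coefficient $-k$, so it vanishes by Theorem~\ref{th:suff}(i). The two remaining unknowns solve a system with diagonal diffusion and reaction matrix $-kI-\left[\begin{smallmatrix}a&b\\a&b\end{smallmatrix}\right]$, where $a(x),b(x)>0$. Its $\ell^1$ measure is $-k$. Theorem~\ref{th:suff}(i) with $p=1$ gives $z=0$.

For (ii), all entries of $Df$ are nonzero, so $(f,\Gamma)$ is irreducible. By Theorem~\ref{th:main} it suffices to show that $\beta^*=\infty$. We use only that $d_3\notin\{d_1,d_2\}$. This implies that the coordinate vector $e_3$ lies in the span of the vectors $\Gamma^j\sigma$, $j\geq0$.

Suppose $\mu(Df)$ is bounded above for a compatible pair. Dividing by $u_2$ and letting $u_2\to\infty$ gives $\mu(\sigma e_1^\top)\le0$, and similarly $\mu(\sigma e_2^\top)\le0$. Thus the norm is nonincreasing along both vector fields $a\mapsto a_1\sigma$ and $a\mapsto a_2\sigma$. On the wedge $\mathcal W=\{a:a_1>0>a_2\}$ these fields point in opposite directions. The norm is therefore constant along segments of $\mathcal W$ parallel to $\sigma$.

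Suppose $p<\infty$. On $\{a_1>\varepsilon,\ a_2<-\varepsilon\}$, the Hessian $H$ of $V_\varepsilon$ satisfies $H\sigma=0$. If $H\xi=0$, the quadratic form of $H\Gamma+\Gamma^\top H\succeq0$ vanishes at $\xi$, and so $H\Gamma\xi=0$. By induction $H\Gamma^j\sigma=0$ for all $j$, and hence $He_3=0$. Then $V_\varepsilon$ is affine on an entire line, although it tends to $+\infty$ in both directions along that line.

Suppose $p=\infty$. At almost every point of $\mathcal W$, the gradient of the norm is a left eigenvector of $\Gamma$ orthogonal to $\sigma$, hence to $e_3$. The norm is then constant on an entire line. Both cases are impossible.
\end{proof}

\begin{remark}[Irreducibility is needed]
If $d_1=d_2\neq d_3$, the proof shows that $\beta^*=\infty$, while equilibria are unique for all $k>0$. Thus Theorem~\ref{th:main}(i) can fail for reducible systems.
\end{remark}

\begin{proposition}[Hilbert spaces do not suffice]
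Let $f(u)=(u_1^2-u_2^2)(-1,1)^\top$ on $(0,\infty)^2$, and let $\Gamma=\diag(d_1,d_2)$ with distinct positive entries. Then $\beta^*=0$, and every compatible pair for which $\mu(Df)$ is bounded above has $p=1$.
\end{proposition}
\begin{proof}
Every Jacobian is singular and has $\ell^1$ measure $0$, so $\beta^*=0$. Suppose $\mu(Df)$ is bounded above. As in the preceding proof, the norm is constant along $(-1,1)^\top$ in the open positive quadrant, so there it is a multiple of $a_1+a_2$. Let $\ell=(1,1)^\top$, which is not an eigenvector of $\Gamma$. Lemma~\ref{lem:diff}(ii) excludes $p=\infty$. If $1<p<\infty$, the Hessian of $V_\varepsilon$ deep in the quadrant is a positive multiple of $\ell\ell^\top$. Since $(\ell^\top\xi)(\ell^\top\Gamma\xi)$ takes negative values, Lemma~\ref{lem:diff}(i) excludes this case too.
\end{proof}

\section{Conclusion}\label{sec:concl}

For irreducible reaction-diffusion systems in dimension at least three, the matrix measure test in vector-valued $L^p$ spaces has no slack. Above its threshold, every stirred and fed reactor is contractive. Below it, some large steady reactor has two equilibria. Hence no other method can prove uniqueness for all domains, flows and sources at a rate below $\beta^*$.

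The construction gives no bounds on the size of the domain or the speed of the flow, and it uses the third dimension to let streams cross. We do not know whether the converse holds for planar domains, or what the threshold becomes when sources must be nonnegative.

\section{Appendix}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:real}}]
Each tank will be a region that is stirred very fast. Thin unstirred layers between the regions act as membranes. We treat $Q\in\{Q^0,Q^1\}$ with the same geometry, and approximate the network by three successive limits in operator norm on $L^2$.

We use the following criterion twice. Let $\cR$ be compact. If $\cR_jh_j\to\cR h$ strongly along every subsequence on which $h_j\rightharpoonup h$ weakly, then $\cR_j\to\cR$ in norm. Indeed, otherwise a weakly convergent subsequence of unit vectors $h_j$ would keep $\|(\cR_j-\cR)h_j\|$ bounded away from zero.

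\medskip
\emph{Step 1: the tanks and the circulation.} Index the cubes of a lattice in $\R^m$ by integer vectors, suppressing all coordinates after the third, which are set to $0$. Let $\Omega_i$ be the interior of the union of the cubes
\[
(i,j,0),\quad(j,i,1)\quad(1\le j\le N),\qquad(i,i,t)\quad(2\le t\le t_i).
\]
These sets are disjoint, and each is connected through faces. Since the volumes $\tau_i$ are rational, we can choose the $t_i$ so that $\vol\Omega_i=c\tau_i$ with a common $c>0$. Scale and translate the lattice so that these sets lie in a small ball inside $\Omega$. The remainder $\Omega_0=\Omega\setminus\bigcup_i\overline{\Omega_i}$ is connected.

For $i\ne j$, the cubes $(i,j,0)$ and $(i,j,1)$ give a contact between $\Omega_i$ and $\Omega_j$. Halve the lattice spacing, so that each contact consists of at least two faces. Across one of them prescribe the flux $cq_{ij}$ from $\Omega_j$ to $\Omega_i$. If $i<j$ and $g_{ij}>0$, call a second one a \emph{window}. Call any face separating two of the sets $\Omega_0,\dots,\Omega_N$ an \emph{interface}, and prescribe zero flux across all remaining interfaces, including the windows.

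Because $Q$ is doubly stochastic, the net flux out of each $\Omega_i$ vanishes. Using a spanning tree of the cubes of each tank, assign fluxes to its inner faces so that the net flux out of every cube vanishes. On each such cube, let the $\alpha$th component of $v_*$ be the affine function of $x_\alpha$ that matches the prescribed fluxes. Set $v_*=0$ on $\Omega_0$. Then $v_*$ is bounded, compactly supported and divergence-free as a distribution.

\medskip
\emph{Step 2: a finite membrane model.} Give the window $F$ between $\Omega_i$ and $\Omega_j$ the resistance $\rho_F=\area(F)/(cg_{ij})$. Give every other interface the resistance $\rho_F=\rho$, a large parameter.

Let $F$ separate $\Omega_i$ from $\Omega_j$, and let $\varphi$ be the constant normal component of $v_*$ on $F$, directed from $\Omega_i$ to $\Omega_j$. Since $\Gamma^{-1}$ has no imaginary eigenvalue, the problem
\begin{equation}\label{eq:memb}
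\Gamma W''=\varphi W'\quad\text{on }(0,\rho_F),\qquad W(0)=w_i,\quad W(\rho_F)=w_j
\end{equation}
has a unique solution. Its flux $J_{F,i}=\varphi W-\Gamma W'$ is constant and equals
\[
J_{F,i}=\begin{cases}\rho_F^{-1}\Gamma(w_i-w_j),&\varphi=0,\\[2pt]
\varphi w_i+\varphi\,(e^{\varphi\rho_F\Gamma^{-1}}-I)^{-1}(w_i-w_j),&\varphi\ne0.\end{cases}
\]
As $\rho_F\to\infty$, this tends to $0$, $\varphi w_i$ or $\varphi w_j$ according as $\varphi$ is zero, positive or negative. For $h\in L^2$, consider the linear system
\begin{equation}\label{eq:finite}
\vol(\Omega_i)(\omega I-A_i)w_i+\sum_{F\subset\partial\Omega_i}\area(F)\,J_{F,i}=\int_{\Omega_i}h,\qquad0\le i\le N,
\end{equation}
where the sum is over interfaces. As $\rho\to\infty$, it tends to the system $(\omega I+\widehat M)w=\bar h$, where $\bar h_i$ is the mean of $h$ on $\Omega_i$ and
\[
\widehat M=(-A_0)\oplus\big(\diag(\tau_i^{-1}I)\,M[Q]\big).
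\]
The matrix $\omega I+\widehat M$ is coercive for the volume-weighted inner product, so its determinant is positive. In particular,~\eqref{eq:finite} is uniquely solvable for large $\rho$.

Let $\cR^\rho h$ be the function equal to $w_i$ on $\Omega_i$. Then $\cR^\rho$ has finite rank and converges in norm to the solution operator $\cR^\infty$ of the limit system. On piecewise constant functions, $I-\omega\cR^\infty$ acts as $\widehat M(\omega I+\widehat M)^{-1}$. Hence, for large $\rho$,
\begin{equation}\label{eq:ind}
\ind(\omega\cR^\rho)=\operatorname{sign}\big(\det(-A_0)\det M[Q]\big).
\end{equation}
Fix a value of $\rho$ for which this holds for both $Q^0$ and $Q^1$.

\medskip
\emph{Step 3: thin membranes.} Around each interface $F$ take the slab of points within sup-norm distance $\nu\rho_F/2$ of $F$. Let $Z$ be the union of these slabs, and put $U_i=\Omega_i\setminus Z$. For small $\nu$, the part of any lattice cube outside $Z$ is star-shaped about its center, and two cubes whose common face is not an interface are joined through the center of that face. Hence each $U_i$ is connected.

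Let $\mathcal V_\nu$ be the closed subspace of $H^1$ consisting of functions that are constant on each $U_i$. Let $\widetilde\cR_\nu$ be the solution operator of the form~\eqref{eq:form}, with coefficients $v_*$ and $A_*$, restricted to $\mathcal V_\nu$. We claim that $\widetilde\cR_\nu\to\cR^\rho$ in norm as $\nu\to0$.

Let $h_\nu\rightharpoonup h$ along a sequence, and put $w^\nu=\widetilde\cR_\nu h_\nu$. By~\eqref{eq:coer}, $\nu\|\nabla w^\nu\|_{L^2}^2$ and the values $w_i^\nu$ on $U_i$ are bounded. Pass to a subsequence with $w_i^\nu\to w_i$.

Put $\bar\rho=\max_F\rho_F$ and take a grid of cubes of side $2m\bar\rho\nu$, parallel to the lattice. The set $Z$ fills at most half of any grid cube that it meets, so some $U_i$ fills at least the fraction $1/(2N+2)$ of that cube. These grid cubes have total volume $O(\nu)$. Poincar\'e's inequality on each of them gives
\begin{equation}\label{eq:small}
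\|w^\nu\|_{L^2(Z)}^2\le C\nu^2\|\nabla w^\nu\|_{L^2}^2+C\nu\max_i|w_i^\nu|_2^2=O(\nu).
\end{equation}
Hence $w^\nu$ converges in $L^2$ to the function equal to $w_i$ on $\Omega_i$. It remains to verify~\eqref{eq:finite}.

The \emph{core} of the slab around $F$ is the part lying over those points of $F$ whose distance from $\partial F$ exceeds $\bar\rho\nu$. Each core is at distance at least $\bar\rho\nu/2$ from all other slabs. The part $Z'$ of $Z$ outside the cores has volume $O(\nu^2)$.

Fix $i$ and $z\in\R^n$. Set $\psi=z$ on $U_i$ and $\psi=0$ on the other $U_j$. On the core of an interface $F\subset\partial\Omega_i$, let $\nu s$ be the normal coordinate measured from the side of $U_i$, and set $\psi=\Psi(s)$, where
\[
\Gamma^\top\Psi''+\varphi\Psi'=0,\qquad\Psi(0)=z,\quad\Psi(\rho_F)=0 .
\]
Set $\psi=0$ on all other cores. Distinct sets $U_j$ are at distance at least $\nu\min_F\rho_F$ from each other. Together with the separation of the cores, this shows that $\psi$ is bounded and $C/\nu$-Lipschitz where it has been defined. Extend each component to $Z'$ with the same bounds. Then $\psi\in\mathcal V_\nu$ and $\|\nabla\psi\|_{L^2(Z')}=O(1)$.

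Test the equation with $\psi$, writing the transport term as $-\int(v_*\cdot\nabla\psi)^\top w^\nu$. The terms containing $\nabla\psi$ vanish on the sets $U_j$. On $Z'$ they contribute at most $C\nu\|\nabla w^\nu\|_{L^2}+C\|w^\nu\|_{L^2(Z)}$, which tends to $0$. In the core of $F\subset\partial\Omega_i$, the normal component of $v_*$ is $\varphi+O(\nu)$. By~\eqref{eq:small}, replacing it by $\varphi$ causes a vanishing error. Almost every normal segment of this core then contributes
\[
\int_0^{\rho_F}\Psi'^\top(\Gamma W'-\varphi W)\,ds,
\]
where $W\in H^1(0,\rho_F)$ is the rescaled restriction of $w^\nu$, with end values $w_i^\nu$ and $w_j^\nu$.

By the equation for $\Psi$, this integral vanishes when $W\in H^1_0$, so it depends only on the end values. Evaluating it on the solution of~\eqref{eq:memb} gives $z^\top J_{F,i}$. Finally, $\psi$ tends in $L^2$ to $z$ times the indicator function of $\Omega_i$. Passing to the limit yields~\eqref{eq:finite}. That system has a unique solution, so the claim follows from the criterion above.

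\medskip
\emph{Step 4: stirring the tanks.} Fix a small $\nu$ and put $U=\bigcup_iU_i$. For $\alpha=1,\dots,m$, consider the circle in the torus $\R^m/\mathbb Z^m$ on which every coordinate other than $x_\alpha$ equals $\alpha/(m+1)$. These circles are disjoint because $m\ge3$. Hence there are smooth periodic functions $\phi_\alpha$ with disjoint supports such that $\phi_\alpha$ is independent of $x_\alpha$ and $b_\alpha=\partial_{\alpha+1}\phi_\alpha\not\equiv0$. Here indices are taken modulo $m$.

Choose $\eta_j\in C_c^\infty(U)$ so that, on each compact subset of $U$, $\eta_j=1$ for large $j$. Put $\chi_{\alpha j}(x)=\eta_j(x)\phi_\alpha(jx)$ and
\[
s_j=j\sum_\alpha\big(\partial_{\alpha+1}\chi_{\alpha j}\,e_\alpha-\partial_\alpha\chi_{\alpha j}\,e_{\alpha+1}\big).
\]
The field $s_j$ is smooth, divergence-free and compactly supported in $U$. Where $\eta_j$ is locally equal to $1$, it equals $j^2\sum_\alpha b_\alpha(jx)e_\alpha$. For large $j$, let $v_j$ be the sum of $s_j$ and the mollification of $v_*$ at scale $1/j$. We claim that $\cR(\nu,v_j,A^j)\to\widetilde\cR_\nu$ in norm.

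Let $h_j\rightharpoonup h$ and $w^j=\cR(\nu,v_j,A^j)h_j$. By~\eqref{eq:coer}, a subsequence of $w^j$ converges to some $w$, weakly in $H^1$ and strongly in $L^2$. Test the equation with $b_\alpha(jx)\zeta(x)$, where $\zeta\in C_c^\infty(U;\R^n)$. Every term except the one containing $s_j$ is $O(j)$. Since the $b_\alpha$ have disjoint supports and $\partial_\alpha b_\alpha=0$, division by $j^2$ gives
\[
-\int b_\alpha(jx)^2\,\partial_\alpha\zeta^\top w^j=\int b_\alpha(jx)^2\,\zeta^\top\partial_\alpha w^j=O(1/j).
\]
The functions $b_\alpha(j\,\cdot)^2$ converge weakly to their positive mean. Hence $\partial_\alpha w=0$ on $U$ for every $\alpha$, that is, $w\in\mathcal V_\nu$.

For $\psi\in\mathcal V_\nu$, the stirring term $-\int(s_j\cdot\nabla\psi)^\top w^j$ is zero. The remaining coefficients converge boundedly almost everywhere to $v_*$ and $A_*$, so all other terms pass to the limit. Thus $w=\widetilde\cR_\nu h$, which proves the claim.

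\medskip
By Step~3, for every sufficiently small $\nu$ the index of $\omega\widetilde\cR_\nu$ is given by~\eqref{eq:ind}, for both choices of $Q$. By Step~4, so is the index of $\omega\cR(\nu,v_j,A^j)$ for all large $j$. The two signs are opposite by Lemma~\ref{lem:net}.
\end{proof}

\end{document}
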